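# An isolation lemma for quadratic and semidefinite programming, and active-set prediction without condition numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex quadratic programs over a symmetric cone of rank $n$ and dimension $N$. This class includes linear, quadratic, second-order cone and semidefinite programs. We relax the primal and dual cone constraints by independent random perturbations of scale $\sigma$. For every primal-dual feasible problem, the perturbed problem almost surely has a unique solution, and its strict complementarity gap exceeds $t$ with probability at least $\exp(-nt/\sigma)$. This bound is attained, and it remains true for arbitrary convex objectives. We also bound the scaled inverse of the Newton system at the solution. It follows that, with high probability, an interior point method identifies the optimal active set (or the optimal ranks) and reaches a region of quadratic convergence once the barrier parameter is below $\sigma^2/\mathrm{poly}(N)$. None of these bounds depends on the problem data. Similar bounds hold under Gaussian noise.

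## 1. Introduction

At a solution of an optimisation problem, some inequality constraints are tight and the others have slack. Once the tight ones are known, what remains is a system of equations. For a matrix inequality, the corresponding information is the rank of the optimal matrix. Interior Point Methods (IPMs) keep all inequalities strict, so they must predict this information from an iterate with a positive barrier parameter $\mu$. The basic question is how small $\mu$ has to be.

Cartis and Yan [1] proposed to assist the prediction in Linear Programming (LP) by *controlled perturbations*, which slightly relax the primal and dual bounds. Yan [2] carried this idea over to convex Quadratic Programming (QP). There a solution need not be strictly complementary, and the indices form a *tripartition*, in whose third class both a variable and its multiplier vanish. The thresholds on $\mu$ in [2, Section 4] depend on error-bound constants and on the smallest positive entry of the optimal solutions. These quantities are unknown and can be arbitrarily unfavourable. In Semidefinite Programming (SDP), the analogous thresholds can be doubly exponentially small [3].

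Strict complementarity and nondegeneracy hold for almost all data [4, 5, 6], and they imply local quadratic convergence of Newton's method [7]. These results do not say by what margin the properties hold, or when the fast convergence begins. Quantitative results exist for polyhedral problems, notably the isolation lemma [8] and the smoothed analysis of termination for LP by Spielman and Teng [9], which also perturbs the constraint matrix. Random bound perturbations have been used to analyse the simplex method as well [10, 11].

Less is known for SDP. A random cost prevents the slack matrix from having more than about $\sqrt{2m}$ tiny eigenvalues, where $m$ is the number of constraints [12, 13], but this does not bound its smallest nonzero eigenvalue. Ranks and conditioning have been studied in particular random models [14, 15, 16]. Exact feasibility can be decided in expected polynomial time when the low-order bits of the entries are random [17]. We know of no quantitative bound on strict complementarity that is valid for arbitrary constraints.

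We prove such a bound, and use it to remove the problem-dependent constants from active-set prediction. There are three contributions.

- **A sharp isolation lemma** (Theorem 5). After independent exponential perturbations of the two cones, the optimal primal and dual slacks $p^*,q^*$ satisfy $\Pr[p^*+q^*\succ te]\ge\exp(-nt/\sigma)$, where $e$ is the identity. The dimension of the approximate third class obeys a Poisson bound.
- **A bound on the conditioning of the solution** (Theorem 6). The proof turns the *perfect perturbations* of [1, 2] into an injective map and reads the condition number from its Jacobian.
- **Prediction and termination** (Theorems 8 and 10, Corollary 11). From a centred start with parameter $\mu^0\ge\sigma^2$, the perturbed problem is solved to accuracy $\varepsilon$, with probability $0.99$, in $O(\sqrt n\log(2N\mu^0/\sigma^2)+\log\log(1/\varepsilon))$ iterations. Its optimal ranks are found exactly on the way.

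These statements concern the perturbed problem; its relation to the original one is discussed after Theorem 5. Theorem 7 covers data that are already noisy, in which case nothing needs to be perturbed.

Several ingredients come from earlier work. The shift in Theorem 5 is a continuous version of the injection in Ta-Shma's proof of the isolation lemma [18]. Minty's parametrisation [19] is used for genericity in [6], and integration over the eigenvalues of complementary pairs is used in [14]. The new observation is that the product of the two resulting Jacobians can only increase when all these eigenvalues are shifted away from zero.

**Structure of this paper.** Section 2 formulates the perturbed problems and Section 3 proves their properties. Section 4 applies these to prediction and termination. Two elementary proofs are placed in the appendix.

## 2. Controlled perturbations for conic quadratic programming problems

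Let $V$ be a Euclidean Jordan algebra of rank $n$ and dimension $N$, with product $\circ$, unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. Write $x\succeq y$ if $x-y\in\mathcal K$. The main examples are $\mathbb R^n$ with the entrywise product and the symmetric matrices $\mathbb S^n$ with $x\circ y=(xy+yx)/2$. We use the following standard facts; see [20, Chapters II–IV and Theorem VI.2.3], and [21] for the derivative in (J2).

**(J1)** Every $z\in V$ has a spectral decomposition $z=\sum_i z_if_i$. The *frame* $f=(f_1,\dots,f_n)$ consists of orthonormal primitive idempotents with sum $e$. Scalar functions act on the eigenvalues $z_i$, and $z^\dagger$ is obtained by inverting the nonzero ones. The cone $\mathcal K$ is self-dual, the projections of $\pm z$ onto it are $z_\pm$, and $|z|=z_++z_-$ is nonexpansive in $z$. Moreover
$$\mathcal C:=\{(p,q)\in\mathcal K^2:\langle p,q\rangle=0\}=\{(z_+,z_-):z\in V\}.$$

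**(J2)** A frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$, with $d_{ij}=\dim V_{ij}$ and $d_{ii}=1$; we put $V_{ji}=V_{ij}$. On $V_{ij}$, multiplication by $z=\sum z_if_i$ acts as $(z_i+z_j)/2$, so $\|z\circ y\|\le\|z\|\|y\|$. The quadratic representation $Q_z$ acts as $z_iz_j$. If $\varphi$ is smooth near the eigenvalues, the derivative of $z\mapsto\varphi(z)$ acts as the divided difference of $\varphi$ at $z_i,z_j$. For $i\ne j$ we have $d_{ij}=0$ in $\mathbb R^n$ and $d_{ij}=1$ in $\mathbb S^n$, where $Q_zy=zyz$.

**(J3)** There is a finite measure $df$ on frames such that, for measurable $G\ge0$,
$$\int_VG(z)\,dz=\int df\int_{\mathbb R^n}G\Big(\sum_i z_if_i\Big)\prod_{i<j}|z_i-z_j|^{d_{ij}}\,dz_1\cdots dz_n .$$

**(J4)** A product $R$ of maps $Q_r^{\pm1/2}$ with $r\succ0$ satisfies $R\mathcal K=\mathcal K$, $Q_{Rx}=RQ_xR^T$ and $(Rx)^{-1}=R^{-T}x^{-1}$. The function $-\log\det p$ is strictly convex for $p\succ0$, with gradient $-p^{-1}$.

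Consider the primal-dual pair
$$
\begin{array}{ll}
\min\ \tfrac12\langle x,Hx\rangle+\langle c,x\rangle\qquad\quad&\max\ b^Ty-\tfrac12\langle x,Hx\rangle\\
\text{s.t. } Ax=b,\ x\succeq0,&\text{s.t. } A^Ty+s-Hx=c,\ s\succeq0,
\end{array}\tag{QP}
$$
where $H$ is self-adjoint and positive semidefinite and $A$ is surjective. Put
$$\Gamma=\{(x,s):Ax=b,\ A^Ty+s-Hx=c\text{ for some }y\}.$$
For $\omega=(\lambda,\phi)\in V^2$, the perturbed problem is
$$\min\ \tfrac12\langle x,Hx\rangle+\langle c+\phi,x\rangle\quad\text{s.t. } Ax=b,\ x\succeq-\lambda.\tag{QP$_\omega$}$$
Its KKT conditions are
$$(x,s)\in\Gamma,\qquad(p,q):=(x+\lambda,\ s+\phi)\in\mathcal C.\tag{1}$$
A *solution* always means a solution of (1). We write $\Omega$ for the set of $\omega$ for which one exists.

**Equivalent formulation.** In the variables $(p,q)$, the perturbed problem is (QP) with data $b+A\lambda$ and $c+\phi-H\lambda$. The operators $A$ and $H$ are unchanged.

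The set $\Gamma$ is *maximal monotone*: it satisfies $\langle x-x',s-s'\rangle\ge0$ for all pairs of its points, and no larger set does. Until Section 4.2 we use nothing else about it. The results up to there therefore also hold for minimising any closed proper convex function over $\mathcal K$, with $\Gamma$ the graph of its subdifferential.

Except in Theorem 7, the probabilistic results assume
$$\textbf{Assumption:}\qquad\Gamma\cap\mathcal K^2\ne\emptyset.\tag{2}$$
For (QP) this is primal-dual feasibility. The original problem need not have an interior point or a solution.

**Lemma 1.** *Under (2), system (1) has a solution whenever $\lambda,\phi\succ0$.*

The proof is in Appendix A.

**The central path.** A pair $(p,q)$ is *feasible* if it belongs to $(\Gamma+\omega)\cap\mathcal K^2$, and we set $\mu(p,q)=\langle p,q\rangle/n$. It is the central point with parameter $\mu>0$ if $q=\mu p^{-1}$.

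**Random perturbations.** We call $\omega$ *exponential with scale $\sigma$* if its density $\rho$ is proportional to $\exp(-\operatorname{tr}(\lambda+\phi)/\sigma)$ on $\mathcal K^2$ and vanishes elsewhere. Then $\lambda$ and $\phi$ are independent, both enlarge their cones, and $\mathbb E\operatorname{tr}\lambda=N\sigma$. In $\mathbb R^n$ the entries are independent exponential variables. In $\mathbb S^n$ we have $\lambda=\frac\sigma2GG^T$ for a standard Gaussian $n\times(n+1)$ matrix $G$. The property we need is
$$\rho(\lambda+\lambda',\phi+\phi')\ge\exp\big(-\operatorname{tr}(\lambda'+\phi')/\sigma\big)\,\rho(\lambda,\phi)\qquad\text{for all }\lambda',\phi'\succeq0.\tag{3}$$

## 3. Properties of the perturbed problems

### 3.1. Perfect perturbations and a change of variables

By Minty's theorem [19], $\Gamma=\{(x(w),s(w)):w\in V\}$, where $x(w)+s(w)=w$ and $x(w)-s(w)$ is nonexpansive. By Rademacher's theorem, the derivatives $X$ and $S$ of $x(\cdot)$ and $s(\cdot)$ exist for almost every $w$. They satisfy
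$$X+S=I,\qquad\langle X\zeta,S\zeta\rangle\ge0\quad(\zeta\in V).\tag{4}$$
Let $L=\{(X\zeta,S\zeta):\zeta\in V\}$, a space of dimension $N$. For (QP) it is the direction space of $\Gamma$.

For $\mu\ge0$ put $p_\mu(z)=\frac12\big((z^2+4\mu e)^{1/2}+z\big)$ and $q_\mu(z)=p_\mu(z)-z$, and define the Lipschitz map
$$\Psi_\mu(z,w)=\big(p_\mu(z)-x(w),\ q_\mu(z)-s(w)\big).$$
The equation $\Psi_0(z,w)=\omega$ says that $(z_+,z_-)$ solves (1) with $x+s=w$. For $\mu>0$, the equation $\Psi_\mu(z,w)=\omega$ describes the central point in the same way.

We use the area formula [22]: for Lipschitz $\Psi:V^2\to V^2$ and measurable $G\ge0$,
$$\int G\,|\det D\Psi|\,dz\,dw=\int\sum_{(z,w)\in\Psi^{-1}(\omega)}G(z,w)\,d\omega.\tag{5}$$

Call $\omega$ *regular* if it has exactly one preimage $(z,w)$ under $\Psi_0$, and at this preimage $z$ is invertible, $X$ and $S$ exist, and $D\Psi_0$ is nonsingular.

**Lemma 2.** *For $\mu>0$ the map $\Psi_\mu$ is injective. Almost every $\omega\in\Omega$ is regular.*

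*Proof.* Two central points with the same $\omega$ and $\mu$ satisfy $\langle p-p',p^{-1}-p'^{-1}\rangle\ge0$ by monotonicity. By (J4) they coincide, which proves injectivity.

Two solutions with the same $\omega$ satisfy
$$0\le\langle x-x',s-s'\rangle=-\langle p,q'\rangle-\langle p',q\rangle\le0 .$$
Hence the segment from $(p,q)$ to $(p',q')$ lies in $\mathcal C$. Also, for each $(x'',s'')\in\Gamma$, the function $\langle x-x'',s-s''\rangle$ is affine along the segment from $(x,s)$ to $(x',s')$, and so is nonnegative on it. By maximality that segment lies in $\Gamma$.

Thus an $\omega$ with two preimages has infinitely many in some ball. Applying (5) to indicators of balls shows that such $\omega$ form a null set. Finally, apply (5) to the indicator of the set where $z$ is singular, the derivatives do not exist, or the determinant vanishes. The left side is zero, so the image of this set is null. ∎

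We now introduce eigenvalue coordinates. Fix $\xi=(B,f,w)$, where $B\subseteq\{1,\dots,n\}$ and $f$ is a frame, and write $\int d\xi$ for $\sum_B\int df\int dw$. For $a\in(0,\infty)^n$ put
$$p^*=\sum_{i\in B}a_if_i,\qquad q^*=\sum_{i\notin B}a_if_i,\qquad\omega(a)=\big(p^*-x(w),\ q^*-s(w)\big).$$
Then $(x(w),s(w))$ is a solution for the perturbation $\omega(a)$. The same point is central, with parameter $\mu$, for the larger perturbation
$$\omega_\mu(a)=\omega(a)+\mu\,(q^{*\dagger},p^{*\dagger}).\tag{6}$$
This is a perfect perturbation in the sense of [2, Theorem 1], with separate primal and dual shifts.

Call a pair $\{i,j\}$ *mixed* if exactly one of its indices is in $B$, and define
$$
(\alpha_{ij},\beta_{ij})=
\begin{cases}
(\mu/(a_ia_j),\ 1)&i,j\in B,\\
(1,\ \mu/(a_ia_j))&i,j\notin B,\\
(a_j,\ a_i)&i\in B,\ j\notin B.
\end{cases}\tag{7}
$$
Let $\alpha$ and $\beta$ be the operators that act on $V_{ij}$ by these scalars. Put
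$$D_\mu(a)=\det(\alpha X+\beta S),$$
$$\Delta(a)=\prod_{i<j\text{ not mixed}}|a_i-a_j|^{d_{ij}},\qquad\Theta_\mu(a)=\prod_{i<j\text{ mixed}}\Big(1-\frac{\mu}{a_ia_j}\Big)^{d_{ij}}.$$

**Lemma 3.** *Let $\alpha$ and $\beta$ be diagonal in a common orthonormal basis, with nonnegative entries. Then $\det(\alpha X+\beta S)$ is nonnegative and is nondecreasing in each entry. In particular, $D_0(a)$ is nondecreasing in each $a_i$.*

*Proof.* Suppose first that all entries are positive and $(\alpha X+\beta S)\zeta=0$. Then $\langle X\zeta,S\zeta\rangle=-\sum_k(\alpha_k/\beta_k)(X\zeta)_k^2$. By (4), $X\zeta=S\zeta=0$, so $\zeta=0$. The determinant equals $1$ at $\alpha=\beta=I$. It is therefore positive for positive entries, and nonnegative on the closure.

By linearity in each row, the determinant has the form $\sum_Ic_I\prod_{k\in I}\alpha_k\prod_{k\notin I}\beta_k$. Each coefficient $c_I$ is its value at a point with entries in $\{0,1\}$, so $c_I\ge0$. ∎

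**Lemma 4.** *For every measurable $\rho\ge0$ on $V^2$ and every $\mu>0$,*
$$\int_\Omega\rho\,d\omega=\int d\xi\int_{a>0}\rho(\omega(a))\,\Delta(a)\,D_0(a)\,da,\tag{8}$$
$$\int_{V^2}\rho\,d\omega\ge\int d\xi\int_{a>\sqrt\mu}\rho(\omega_\mu(a))\,\Delta(a)\,\Theta_\mu(a)\,D_\mu(a)\,da.\tag{9}$$

*Proof.* Let $\mu\ge0$, and let $\Pi$ be the derivative of $p_\mu$ at an invertible $z$. The block matrix on the far left below has determinant one, and
$$
\begin{pmatrix}I&-I\\I-\Pi&\Pi\end{pmatrix}
\underbrace{\begin{pmatrix}\Pi&-X\\\Pi-I&-S\end{pmatrix}}_{D\Psi_\mu}
=\begin{pmatrix}I&S-X\\0&-(I-\Pi)X-\Pi S\end{pmatrix}.
$$
Hence $|\det D\Psi_\mu|=|\det((I-\Pi)X+\Pi S)|$.

Write $z_i=\pm(a_i-\mu/a_i)$ with $a_i>\sqrt\mu$, taking the plus sign for $i\in B$. The eigenvalues $p_i$ of $p_\mu(z)$ are $a_i$ for $i\in B$ and $\mu/a_i$ otherwise. Thus $\Psi_\mu(z,w)=\omega_\mu(a)$. With $m=\mu/(a_ia_j)$ we have
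$$
(p_i-p_j,\ z_i-z_j)=
\begin{cases}
(a_i-a_j)\,(1,\ 1+m)&i,j\in B,\\
(a_j-a_i)\,(m,\ 1+m)&i,j\notin B,\\
(1-m)\,(a_i,\ a_i+a_j)&i\in B,\ j\notin B.
\end{cases}
$$
By (J2), $\Pi$ acts on $V_{ij}$ as $\beta_{ij}/(\alpha_{ij}+\beta_{ij})$, also when $i=j$. Put $W=\prod_{i\le j}(\alpha_{ij}+\beta_{ij})^{d_{ij}}$. Since $|dz_i/da_i|=\alpha_{ii}+\beta_{ii}$, we obtain
$$|\det D\Psi_\mu|=\frac{D_\mu(a)}W,\qquad\prod_{i<j}|z_i-z_j|^{d_{ij}}\prod_i\Big|\frac{dz_i}{da_i}\Big|=W\,\Delta(a)\,\Theta_\mu(a).$$
The factor $W$ cancels in the product. By (J3), the right sides of (8) and (9) equal $\int\rho(\Psi_\mu)\,|\det D\Psi_\mu|$, with $\mu=0$ in (8). Now apply (5) and Lemma 2. ∎

Applying (8) to the indicator of the irregular perturbations shows that they carry no weight on its right side. We may therefore treat $(p^*,q^*)$ there as the unique solution for $\omega(a)$.

### 3.2. Isolating the optimal partition

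For regular $\omega$, the eigenvalues of $p^*+q^*$ are $a_1,\dots,a_n$. Define
$$\delta=\min_ia_i,\qquad k_t=\#\{i:a_i\le t\},\qquad m_t=\sum_{i\le j:\ a_i,a_j\le t}d_{ij}.$$
The number $\delta$ is the *strict complementarity gap*. The number $k_t$ is the size of the third class of the tripartition at resolution $t$, and $m_t$ is the dimension of the corresponding face of $\mathcal K$. We have $m_t=k_t$ in $\mathbb R^n$ and $m_t=k_t(k_t+1)/2$ in $\mathbb S^n$.

**Theorem 5 (Isolation lemma).** *Assume (2), and let $\omega$ be exponential with scale $\sigma$. Almost surely the solution is unique and strictly complementary. For all $t,\eta>0$,*
$$\Pr[\delta>t]\ge\exp(-nt/\sigma),\tag{10}$$
$$\mathbb E\,(1+\eta)^{m_t}\le\exp(\eta nt/\sigma),\qquad\mathbb E\,m_t\le nt/\sigma.\tag{11}$$
*For every symmetric cone there is a problem for which (10) is an equality for all $t$.*

*Proof.* The first statement follows from Lemmas 1 and 2. In particular, both sides of (8) equal one for the density $\rho$.

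Let $a+t$ denote $a$ with $t$ added to every entry. By (8),
$$\Pr[\delta>t]=\int d\xi\int_{a>0}\rho(\omega(a+t))\,\Delta(a+t)\,D_0(a+t)\,da.$$
Here $\Delta(a+t)=\Delta(a)$, and $D_0(a+t)\ge D_0(a)$ by Lemma 3. The difference $\omega(a+t)-\omega(a)$ lies in $\mathcal K^2$ and has total trace $nt$. Hence (3) gives (10).

For (11), substitute $a_i\mapsto a_i+\eta\min(a_i,t)$ in (8). This is a bijection of $(0,\infty)$ with slope at least one. It has the following effects.

- The volume element gains a factor $1+\eta$ for each $a_i<t$.
- No factor of $\Delta$ decreases. A pair $i<j$ that is not mixed and has $a_i,a_j\le t$ gains $(1+\eta)^{d_{ij}}$.
- For a mixed pair with $a_i,a_j\le t$, the corresponding $d_{ij}$ rows of $\alpha X+\beta S$ are multiplied by $1+\eta$. The other entries of $\alpha$ and $\beta$ do not decrease, so by Lemma 3 their change does not decrease $D_0$.
- By (3), the new density is at least $\exp(-\eta nt/\sigma)$ times the old one.

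Consequently $1\ge\exp(-\eta nt/\sigma)\,\mathbb E(1+\eta)^{m_t}$. Letting $\eta\to0$ gives the bound on the mean.

For equality in (10), take $A=I$ and $b=0$. Then $p^*=\lambda$ and $q^*=0$, and translating the cone shows that $\Pr[\lambda\succ te]=\exp(-nt/\sigma)$. ∎

**Remarks on Theorem 5.**

- Both perturbations are needed. If the equations fix $x=\epsilon e$ and $\lambda=0$, then $\delta=\epsilon$ for every $\phi$; the dual case is symmetric. One also cannot take $\lambda=\phi$, as in the theory of [2]. For $\min\frac12\|x\|^2$ with no equations we have $p-q=\lambda-\phi$, so that choice always gives $\delta=0$.
- Without perturbations the gap can be doubly exponentially small. In a standard example of Khachiyan type, one minimises $x_k$ subject to $x_1=\frac12$, $x_k\ge0$ and $\left(\begin{smallmatrix}1&x_i\\x_i&x_{i+1}\end{smallmatrix}\right)\succeq0$ for $i<k$. The scalar constraint has optimal slack $2^{-2^{k-1}}$.
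- For (QP) in $\mathbb R^n$, sufficiently small perturbations yield a valid partition for the original problem. Indeed, the $\omega$ admitting a solution with $q_B=0$ and $p_{B^c}=0$ form a closed polyhedron. There are finitely many such polyhedra, so each one that comes close enough to the origin contains it. The required closeness does depend on the data. For SDP we make no claim about the partition of a degenerate original problem.

### 3.3. Conditioning of the solution

Let $\omega$ be regular. For $\ell=(\Delta x,\Delta s)\in L$, define coordinates from its components in the spaces $V_{ij}$. With $r_{ij}=\sqrt{a_ia_j}$, put
$$
\begin{array}{lll}
u_{ij}=r_{ij}\Delta s_{ij},&v_{ij}=\Delta x_{ij}/r_{ij}&(i,j\in B),\\
u_{ij}=r_{ij}\Delta x_{ij},&v_{ij}=\Delta s_{ij}/r_{ij}&(i,j\notin B),\\
g_{ij}=(a_j\Delta x_{ij}+a_i\Delta s_{ij})/r_{ij},\quad&h_{ij}=(a_j\Delta x_{ij}-a_i\Delta s_{ij})/r_{ij}\quad&(i\in B,\ j\notin B).
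\end{array}
$$
The vectors $u,v,g,h$ depend only on the eigenspaces of $p^*-q^*$, not on the choice of frame. Monotonicity becomes
$$\langle u,v\rangle+\tfrac14\big(\|g\|^2-\|h\|^2\big)=\langle\Delta x,\Delta s\rangle\ge0.\tag{12}$$

By (7), the components of $\alpha\Delta x+\beta\Delta s$ are those of $(u+\mu v,\ g)$, up to positive factors that do not depend on $\mu$. Since $D_0>0$ at a regular $\omega$, the pair $(u,g)$ is a coordinate system on $L$. Write $v=Tu+T'g$ and define the condition number
$$\kappa=\|T\|.$$
For LP, the nonzero entries of $T$ are, up to sign, the entries of the optimal simplex tableau divided by $p_i^*q_j^*$.

The change from $(u,g)$ to $(u+\mu v,g)$ is block triangular, so $D_\mu=D_0\det(I+\mu T)$. Taking $g=0$ in (12) gives $\langle u,Tu\rangle\ge0$, and hence $\|(I+\mu T)u\|^2\ge\|u\|^2+\mu^2\|Tu\|^2$. All singular values of $I+\mu T$ are thus at least $1$, and the largest is at least $\mu\kappa$. As $D_\mu\ge0$, we conclude that
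$$D_\mu(a)\ge\mu\,\kappa\,D_0(a).\tag{13}$$

**Theorem 6.** *Assume (2), and let $\omega$ be exponential with scale $\sigma$. For $0<t\le\sigma$,*
$$\mathbb E\big[\kappa\,\mathbf 1_{\delta>t}\big]\le8N/t^2.$$
*Hence, for $\theta\in(0,1)$, with probability at least $1-2\theta$,*
$$\delta>\frac{\theta\sigma}n\qquad\text{and}\qquad\kappa\le\frac{8n^2N}{\theta^3\sigma^2}.\tag{14}$$

*Proof.* Take $\mu=t^2/(4N)$ and restrict the integral in (9) to $a>t$. There $\Theta_\mu\ge(1-\mu/t^2)^N\ge\frac34$. The shift in (6) lies in $\mathcal K^2$ and has total trace at most $n\mu/t\le\sigma/4$. By (3), $\rho(\omega_\mu(a))\ge\frac34\rho(\omega(a))$. Now (13) and (8) give
$$1\ge\tfrac9{16}\,\mu\,\mathbb E\big[\kappa\,\mathbf 1_{\delta>t}\big],$$
which proves the first claim. For (14), take $t=\theta\sigma/n$ and use (10) and Markov's inequality. ∎

The same two substitutions apply to Gaussian noise.

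**Theorem 7.** *Let $\Gamma$ be any maximal monotone set, and let $\omega$ be centred Gaussian with covariance $\sigma^2I$. Let $\theta\in(0,1)$ and $t=\theta\sigma/(2\sqrt{nN})$. With probability at least $1-3\theta$, either (1) has no solution, or $\omega$ is regular with $\delta>t$ and $\kappa\le8N/(\theta t^2)$.*

*Proof.* In place of (3) we use
$$\rho(\omega+\omega')\ge\rho(\omega)\Big(1-\frac{\|\omega\|\|\omega'\|}{\sigma^2}-\frac{\|\omega'\|^2}{2\sigma^2}\Big).$$
The substitution $a\mapsto a+t$ moves $\omega$ by $t\sqrt n$, and $\mathbb E\|\omega\|\le\sigma\sqrt{2N}$. The proof of (10) therefore gives
$$\Pr[\omega\in\Omega,\ \delta\le t]\le\frac{t\sqrt{2nN}}\sigma+\frac{nt^2}{2\sigma^2}\le\theta.$$
The event $E=\{\|\omega\|^2\le2N\sigma^2/\theta\}$ has probability at least $1-\theta$. For $\mu=t^2/(4N)$ and $a>t$, the shift (6) has norm at most $\theta\sigma/(8N^{3/2})$. So on $E$ the shifted density is at least $\frac34$ of the original one. The proof of Theorem 6 then bounds the expectation of $\kappa$ over $E\cap\Omega\cap\{\delta>t\}$ by $8N/t^2$. Markov's inequality completes the proof. ∎

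If $H=0$ and $A$ has orthonormal rows, Theorem 7 describes independent Gaussian noise in $b$ and $c$. It is thus a smoothed analysis in which the constraint operator is arbitrary and is not perturbed.

## 4. Active-set prediction using perturbations

For $\gamma\in(0,1]$ consider the wide neighbourhood
$$\mathcal N(\gamma)=\{(p,q)\text{ feasible}:\ p,q\succ0,\ \ q\succeq\gamma\,\mu(p,q)\,p^{-1}\}.$$
In $\mathbb R^n$ the condition reads $p_iq_i\ge\gamma\mu$. The upper bound on these products that is used in [2] is not required here.

### 4.1. Predicting the optimal partition

The optimal partition is described by the idempotent $\pi^*=\sum_{i\in B}f_i$. It is the indicator of the inactive set in $\mathbb R^n$, and the projector onto the range of $p^*$ in $\mathbb S^n$.

Given $(p,q)\in\mathcal N(\gamma)$ with $\mu=\mu(p,q)$, let $\hat\pi$ be the spectral idempotent of $p$ for the eigenvalues that are at least $\sqrt{\gamma\mu}$. We measure the error by $\|\hat\pi-\pi^*\|^2$. In $\mathbb R^n$ this is the total number of false and missed predictions.

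**Theorem 8.** *Assume (2), and let $\omega$ be exponential with scale $\sigma$.*

*(i) On the event $\delta>\theta\sigma/n$, which has probability at least $1-\theta$, every point of $\mathcal N(\gamma)$ satisfies*
$$\|\hat\pi-\pi^*\|^2<\frac{n^2}{\theta\sigma}\sqrt{\mu/\gamma}.$$
*If also $\mu\le\gamma\theta^2\sigma^2/n^4$, then $\hat\pi$ and $\pi^*$ have the same rank in every simple component of $V$. In $\mathbb R^n$ the predicted active set is then exact.*

*(ii) Fix $\tau>0$. Over all points of $\mathcal N(\gamma)$ with $\mu\le\gamma\tau^2$, the relative error $\|\hat\pi-\pi^*\|^2/n$ is bounded by a random variable whose mean is at most*
$$2(\tau/\sigma)^{1/2}\ \text{ in }\mathbb R^n,\qquad2(\tau/\bar\sigma)^{1/3}\ \text{ in }\mathbb S^n,\quad\text{where }\bar\sigma=n\sigma/2.$$

*Proof.* Monotonicity gives $\langle p^*,q\rangle+\langle q^*,p\rangle\le n\mu$. By the definition of $\hat\pi$,
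$$p\succeq\sqrt{\gamma\mu}\,\hat\pi,\qquad q\succeq\gamma\mu p^{-1}\succeq\sqrt{\gamma\mu}\,(e-\hat\pi).$$
Put $\epsilon_i=\langle f_i,e-\hat\pi\rangle$ for $i\in B$ and $\epsilon_i=\langle f_i,\hat\pi\rangle$ otherwise. Then
$$0\le\epsilon_i\le1,\qquad\sum_i\epsilon_i=\|\hat\pi-\pi^*\|^2,\qquad\sum_ia_i\epsilon_i\le n\sqrt{\mu/\gamma}.\tag{15}$$
Since $a_i\ge\delta$, the inequality in (i) follows. In each simple component, the difference of the ranks equals $\langle\hat\pi,e-\pi^*\rangle-\langle\pi^*,e-\hat\pi\rangle$, computed in that component. This is an integer of absolute value at most $\sum_i\epsilon_i$, so it vanishes when that sum is below one.

For (ii), (15) gives $\sum_i\epsilon_i/n\le k_t/n+\tau/t$ for every $t>0$. By (11), $\mathbb E\,k_t/n$ is at most $t/\sigma$ in $\mathbb R^n$. In $\mathbb S^n$ it is at most $\sqrt{t/\bar\sigma}$, because $k_t^2\le2m_t$. Take $t=\sqrt{\tau\sigma}$ and $t=\tau^{2/3}\bar\sigma^{1/3}$ respectively. ∎

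The number $\bar\sigma$ is about the mean eigenvalue of a matrix perturbation. Part (ii) therefore says that most of the partition is predicted as soon as $\sqrt{\mu/\gamma}$ is a small fraction of the typical perturbation, in any dimension.

### 4.2. Termination

From now on $\Gamma$ is affine, as it is for (QP). For a fixed $\bar\mu>0$ and any $r\succ0$, define the scaling
$$\mathcal S_r(p,q)=\big(Q_r^{-1/2}p,\ \bar\mu^{-1}Q_r^{1/2}q\big).$$
It preserves $\mathcal K^2$ and $\mathcal C$, and it divides $\langle p,q\rangle$ by $\bar\mu$. For $\hat p=p^*+\bar\mu q^{*\dagger}$ we have $\mathcal S_{\hat p}(p^*,q^*)=(\pi^*,e-\pi^*)$. Let $J$ be the derivative of $(p,q)\mapsto p\circ q$ at this last point.

**Lemma 9 (Error bound).** *Let $\omega$ be regular and $\bar\mu\kappa\le1$.*

*(i) Every $\ell\in\mathcal S_{\hat p}L$ satisfies $\|\ell\|\le4\|J\ell\|$.*

*(ii) Every feasible pair, with $\mu=\mu(p,q)$, satisfies*
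$$\|\mathcal S_{\hat p}(p-p^*,q-q^*)\|\le\max\big\{11n\sqrt{\mu/\bar\mu},\ 484n^2\mu/\bar\mu\big\}.$$

*Proof.* (i) Use the coordinates of Section 3.3, with $u$ divided by $\bar\mu$ and $g,h$ divided by $\sqrt{\bar\mu}$. Inequality (12) still holds, and (J2) gives
$$\|\ell\|^2=\|u\|^2+\|v\|^2+\tfrac12\big(\|g\|^2+\|h\|^2\big),\qquad\|J\ell\|^2=\|u\|^2+\tfrac14\|g\|^2.$$
If $g=0$, then $\|v\|\le\bar\mu\kappa\|u\|\le\|u\|$, and (12) gives $\|h\|\le2\|u\|$.

If $u=0$, then (12) gives $\|h\|\le\|g\|$. To bound $v$ in this case, add the element with coordinates $u'=-v/2$ and $g'=0$, and apply (12) to the sum:
$$0\le\langle u',v'+v\rangle+\tfrac14\|g\|^2\le\tfrac14\big(\|g\|^2-\|v\|^2\big).$$
By linearity, in general $\|v\|\le\|u\|+\|g\|$ and $\|h\|\le2\|u\|+\|g\|$. Hence $\|\ell\|^2\le6\|u\|^2+4\|g\|^2\le16\|J\ell\|^2$.

(ii) Work in the scaled variables. Then $(p,q)=(\pi^*,e-\pi^*)+\ell$ with $\ell=(\Delta p,\Delta q)$, and $G:=\langle p,q\rangle=n\mu/\bar\mu$. We have $p\circ q=J\ell+\Delta p\circ\Delta q$, so (i) gives $\|\ell\|\le4\|p\circ q\|+2\|\ell\|^2$. If $\|\ell\|\le\frac14$, the inequality of Appendix B yields
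$$\|\ell\|\le8\|p\circ q\|\le8\|p+q\|\sqrt G\le8\big(\sqrt n+\tfrac{\sqrt2}4\big)\sqrt G\le11\sqrt{nG}.\tag{16}$$
Otherwise replace $\ell$ by $\nu\ell$, where $\nu=1/(4\|\ell\|)$. The new pair is feasible. Its duality gap is at most $\nu G$, because the gap is convex along the segment and vanishes at the solution. Thus (16) gives $\frac14\le11\sqrt{n\nu G}$, that is, $\|\ell\|\le484nG$. ∎

On the central path, the first inequality of (16) gives $\|\ell\|\le8\sqrt n\,\mu/\bar\mu$ whenever $\mu\le\bar\mu/(2000n^2)$. The error of order $\sqrt\mu$ in [2] is thereby replaced by one of order $\mu$.

The point $\hat p$ is unknown, but one iterate can take its place. The Newton steps below are those of [7], taken in a fixed scaling.

**Theorem 10.** *Let $\omega$ be regular. Let $(\bar p,\bar q)\in\mathcal N(\gamma)$, and suppose that $\bar\mu=\mu(\bar p,\bar q)$ satisfies $\bar\mu\kappa\le1$. Put $M=500n^2/\gamma$. Apply Newton's method to*
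$$\big(Q_{\bar p}^{-1/2}p\big)\circ\big(Q_{\bar p}^{1/2}q\big)=0,\qquad(p,q)\in\Gamma+\omega,\tag{17}$$
*starting from any feasible pair with $\mu\le\bar\mu M^{-10}$. Then all steps are well defined, and*
$$\|p^k-p^*\|\le2^{-2^k}\|\bar p\|,\qquad\|q^k-q^*\|\le2^{-2^k}\|\bar q\|.$$

*Proof.* We first compare the two scalings. Let $(\tilde p,\tilde q)=\mathcal S_{\hat p}(\bar p,\bar q)$. By Lemma 9(ii), the eigenvalues of $\tilde p$ and $\tilde q$ are at most $1+484n^2\le\gamma M$. By (J4), $\tilde q\succeq\gamma\tilde p^{-1}$. Hence the eigenvalues of $\tilde p$ lie in $[1/M,M]$.

Put $R=Q_{\bar p}^{-1/2}Q_{\hat p}^{1/2}$ and $\mathcal R=\operatorname{diag}(R,R^{-T})$, so that $\mathcal S_{\bar p}=\mathcal R\mathcal S_{\hat p}$. Since $R\tilde p=e$, (J4) gives $R^TR=Q_{\tilde p}^{-1}$. The singular values of $\mathcal R$ therefore lie in $[1/M,M]$.

Next we bound the gap of the rescaled solution $(p',q')=\mathcal R(\pi^*,e-\pi^*)\in\mathcal C$. Let $f'$ belong to a frame of $p'-q'$, and suppose that $\langle f',q'\rangle=0$. Then $(R^{-1}f',e-\pi^*)\in\mathcal C$ and $\|R^{-1}f'\|\le M$, so $R^{-1}f'\preceq M\pi^*$. Thus $f'\preceq Mp'$ and $\langle f',p'\rangle\ge1/M$. The case $\langle f',p'\rangle=0$ is symmetric. It follows that $p'+q'\succeq e/M$.

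Let $J'$ be the derivative of $p\circ q$ at $(p',q')$. By (J2), on each pair of components it acts through two nonnegative scalars whose sum is at least $1/M$. So $J'$ is surjective, with singular values at least $1/(\sqrt2M)$.

Near a strictly complementary point, $\mathcal C$ is a smooth $N$-dimensional manifold on which $p\circ q=0$. Hence $\ker J$ and $\ker J'$ are its tangent spaces at the two points. Since $\mathcal R\mathcal C=\mathcal C$, we have $\ker J'=\mathcal R\ker J$. Let $\ell\in\mathcal S_{\hat p}L$ and $\ell'=\mathcal R\ell$. Using $\|J\|\le1$ and Lemma 9(i),
$$\|J'\ell'\|\ge\frac{\operatorname{dist}(\ell',\ker J')}{\sqrt2M}\ge\frac{\operatorname{dist}(\ell,\ker J)}{\sqrt2M^2}\ge\frac{\|\ell\|}{4\sqrt2M^2}\ge\frac{\|\ell'\|}K,\qquad K:=6M^3.$$

Finally, let $\ell_k=(\Delta p_k,\Delta q_k)=\mathcal S_{\bar p}(p^k-p^*,q^k-q^*)$. By Lemma 9(ii),
$$\|\ell_0\|\le M\max\{11nM^{-5},\ 484n^2M^{-10}\}\le\frac1{2K}.$$
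The Jacobian $J_k$ at the $k$th scaled iterate satisfies $\|J_k-J'\|\le\|\ell_k\|$. If $K\|\ell_k\|\le\frac12$, it therefore maps the $N$-dimensional space $\mathcal S_{\bar p}L$ bijectively onto $V$, with inverse of norm at most $2K$. The Newton equation is $J_k\ell_{k+1}=\Delta p_k\circ\Delta q_k$, so $\|\ell_{k+1}\|\le K\|\ell_k\|^2$. By induction, $K\|\ell_k\|\le2^{-2^k}$.

To undo the scaling, note that $\|Q_{\bar p}^{1/2}\|\le\|\bar p\|$, that $\bar\mu\|Q_{\bar p}^{-1/2}\|\le\|\bar q\|/\gamma$, and that $K\ge1/\gamma$. ∎

### 4.3. The perturbed algorithm

Take any feasible path-following method whose iterates lie in $\mathcal N(\frac12)$ and reduce $\mu$ by a factor $1-\chi/\sqrt n$ or better, where $\chi>0$ is an absolute constant. The standard short-step methods do this from a well-centred start; see [23] for QP, [24] for monotone semidefinite problems and [25] for linear problems over symmetric cones.

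> **Algorithm 1: The perturbed algorithm with prediction and termination**
>
> **Step 0:** Choose $\sigma>0$ and $\theta,\varepsilon\in(0,\frac12)$. Draw an exponential $\omega$ with scale $\sigma$.
>
> **Step 1:** Apply the method to (QP$_\omega$) until $\mu\le\theta^3\sigma^2/(8n^3N)$. Record the iterate $(\bar p,\bar q)$, its parameter $\bar\mu$ and the prediction $\hat\pi$.
>
> **Step 2:** Continue until $\mu\le\bar\mu\,(1000n^2)^{-10}$.
>
> **Step 3:** Take $\lceil\log_2\log_2(1/\varepsilon)\rceil$ full Newton steps for (17).

**Corollary 11.** *Assume (2), and let $\mu^0$ be the parameter of the starting point. With probability at least $1-2\theta$, Algorithm 1 finds the exact optimal ranks of (QP$_\omega$), and returns $(p,q)$ with $\|p-p^*\|\le\varepsilon\|\bar p\|$ and $\|q-q^*\|\le\varepsilon\|\bar q\|$. The number of iterations is*
$$O\Big(\sqrt n\,\Big[\log\frac N\theta+\log\Big(1+\frac{\mu^0}{\sigma^2}\Big)\Big]+\log_2\log_2\frac1\varepsilon\Big),$$
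*with an absolute implied constant.*

*Proof.* On the event (14), the stopping rule of Step 1 gives $\bar\mu\kappa\le1$. Since $N\ge n$, it also gives the threshold of Theorem 8(i) for $\gamma=\frac12$. Apply Theorems 8 and 10. The iteration count follows from the stopping rules. ∎

Theorem 10 and the inequalities (15) are deterministic. By Theorem 7, the same iteration bound therefore holds under Gaussian noise whenever a starting point is available, after the threshold of Step 1 is divided by a polynomial in $N$. The failure probability is then at most $3\theta$.

## 5. Conclusions

Independent random relaxations of the primal and dual cones empty the third class of the optimal tripartition, with a margin that is the same for all problems and is best possible for the exponential distribution. They also make the solution well conditioned in its own scaling. The value of $\mu$ at which prediction becomes reliable, and the value at which Newton's method takes over, can therefore be fixed before the data are seen.

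The analysis assumes exact arithmetic. We have not optimised the exponents in Theorems 6–10 or tested the algorithm numerically. The sharp dependence of the gap on $n$ under Gaussian noise remains open for SDP.

## Appendix A. Proof of Lemma 1

Let $F(w)=x(w)-s(w)$, which is nonexpansive. For $\eta>0$, the map
$$z\mapsto(1+2\eta)^{-1}\big(\lambda-\phi+F(|z|-\lambda-\phi)\big)$$
is a contraction. At its fixed point put $w=|z|-\lambda-\phi$, $p=x(w)+\lambda$ and $q=s(w)+\phi$. Then $p+q=|z|$ and $p-q=(1+2\eta)z$. Hence $p=z_++\eta z$, $q=z_--\eta z$ and $\langle p,q\rangle\le0$.

By (2) there are $\epsilon>0$ and $(p^0,q^0)\in\Gamma+\omega$ with $p^0,q^0\succeq\epsilon e$. Monotonicity gives
$$\langle p^0,q^0\rangle\ge\langle p,q^0\rangle+\langle q,p^0\rangle\ge\big(\epsilon-\eta\|p^0-q^0\|\big)\|z\|.$$
So $z$ stays bounded as $\eta\to0$, and any limit point solves (1). ∎

## Appendix B. An inequality for the product

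We show that $\|p\circ q\|\le\|p+q\|\sqrt{\langle p,q\rangle}$ for all $p,q\in\mathcal K$.

Let $z=p-q$ and $r=p-z_+=q-z_-$. From $(p-r)\circ(q-r)=0$ we get $p\circ q=r\circ(p+q-r)$. Taking traces,
$$\langle p,q\rangle=\langle r,p+q-r\rangle=\|r\|^2+\langle q,z_+\rangle+\langle p,z_-\rangle\ge\|r\|^2.$$
In particular $\langle r,p+q-r\rangle\ge0$, so $\|p+q-r\|\le\|p+q\|$. The claim now follows from (J2). ∎
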